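# Matching Limits of Transfer Learning in Binary Classification for Every Collection of Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning tries to make up for scarce *target* labels with data from related *source* tasks. A known minimax lower bound for binary classification measures relatedness by the target excess risk $\Delta$ of the best source hypothesis. That bound is proved on specially built sources and is not tight. We determine the minimax risk under the same distance near *every* source distribution, for every VC class and all sample sizes. With one source and $n_T$ target samples, the rate is $\min\{1,\sqrt{d_{\mathcal H}/n_T},\,\Delta+\sqrt{d_S/n_T}\}$ up to universal constants. Here $d_S$ is the VC dimension of the hypotheses that the source samples cannot rule out. With $N$ sources, the relevant dimension is the size of the largest set that the sources jointly leave undetermined. If the class contains a target Bayes classifier, our bounds match up to universal constants in the sample-size term and a factor of at most $N$ in the distance term. The main step is a bound without logarithmic factors for learning a partial concept whose labels are pure noise where it is undefined.

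## 1 Introduction

Large classifiers need many labels, and new applications seldom have them. A common remedy is to borrow data from related tasks. This raises three questions. How much can a given source help? When do several sources help more than any one of them? Can an algorithm attain the resulting limits?

The paper *Fundamental Limits of Transfer Learning in Binary Classifications*, cited below as [FL], considers a class of VC dimension $d_{\mathcal H}$, with $n_T$ target samples and $n_j$ samples from a source at transfer distance at most $\Delta_j$. Its Theorems 1 ($N=1$) and 2 give minimax lower bounds of order

$$\epsilon_0=\Big(\frac{n_T}{d_{\mathcal H}}+\sum_{j=1}^N\frac{n_j}{d_{\mathcal H}+n_j\Delta_j}\Big)^{-1/2}.$$

These theorems assert that some hard sources exist, and they come with no matching upper bound. We keep the same distance and make the following contributions.

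- We prove a lower bound that holds near any prescribed sources. One special case strengthens both theorems of [FL].
- We prove upper bounds of the same order, for one source and, when the target is well specified, for any fixed number of sources.
- We combine several classes that each contain a good classifier at rate $\sqrt{D/n_T}$, where $D$ is the size of the largest set shattered by all of them. The constant depends neither on the number of classes nor on their individual VC dimensions.

## 2 Prior Works

Hanneke & Kpotufe (2019) obtain minimax rates in terms of transfer exponents, and an upper bound with an additive transfer distance. Hanneke et al. (2023) extend their lower-bound construction to unequal source and target optima. Hanneke & Kpotufe (2024) refine the rates through moduli of transfer, which measure the worst target risk of hypotheses that are good for the source. For several sources, Hanneke & Kpotufe (2022) and Hanneke & Xu (2026) assume a shared optimal classifier and one exponent per source. Exponents and moduli constrain the target risk of all nearly optimal source hypotheses. We constrain only the best one, and our rates depend on how the sources complement each other.

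The dimension we use is the mutual VC dimension of Hu & Peale (2023), who introduced it for comparative learning. Passing to the partial concept on which several hypotheses agree is also their idea. Together with the disambiguation theorem of Alon et al. (2021), it would give our Theorem 3 with an extra logarithmic factor. Zou (2026) removes the logarithms from agnostic learning of partial concepts, but his benchmark counts every undefined point as an error. Here that would add half the probability of a region where the sources disagree, even when its target labels are fair coins. His result therefore does not give Theorem 3.

Our proof borrows three further ideas. Counting shattered sets as a potential appears in Hanneke (2012), Alon et al. (2021) and Goel et al. (2023). Selecting a time with a small information increment follows the pinning argument of Montanari (2008). Summing over scales is chaining (Dudley, 1967).

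## 3 Problem Formulation

Labels lie in $\{-1,+1\}$, and $\mathcal H$ has finite VC dimension $d_{\mathcal H}$. The learner receives $n_j\ge0$ samples from source $j\in[N]$ and $n_T\ge1$ samples from the target $\mathbb Q$, all independent. It may output any classifier. Write $L_{\mathbb P}(h)=\mathbb P[h(x)\ne y]$, and let $\mathcal H^*(\mathbb P)$ be the set of minimizers of $L_{\mathbb P}$ in $\mathcal H$. We make the usual measurability assumptions. Logarithms are natural, $\operatorname{sgn}0=1$, and $C$ is a universal constant that may change between occurrences.

**Definition 1** *(Excess risk and transfer distance, after [FL])*

$$\mathcal E_T(h)=L_{\mathbb Q}(h)-\inf_{h'\in\mathcal H}L_{\mathbb Q}(h'),\qquad \rho(\mathbb P,\mathbb Q)=\inf_{h\in\mathcal H^*(\mathbb P)}\mathcal E_T(h).$$

Theorems 1 and 2 also hold under any other way of breaking ties among source minimizers.

Fix arbitrary reference sources $\mathbb P_1,\dots,\mathbb P_N$, each having a minimizer.

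**Definition 2** *(Plausible hypotheses and their dimension)* Let

$$\mathcal N_j=\Big\{\mathbb P':\ \mathrm{TV}\big((\mathbb P')^{n_j},\mathbb P_j^{n_j}\big)<\tfrac1{20N}\Big\},\qquad V_j=\bigcup_{\mathbb P'\in\mathcal N_j}\mathcal H^*(\mathbb P').$$

For nonempty $J\subseteq[N]$, let $d_J$ be the largest size of a set shattered by every $V_j$ with $j\in J$. Put $d_\emptyset=d_{\mathcal H}$.

Thus $\mathcal N_j$ consists of sources that $n_j$ samples cannot tell from $\mathbb P_j$. The dimensions $d_J$ do not increase as the source sample sizes grow.

**Definition 3** *(Local minimax risk)* For $\Delta_1,\dots,\Delta_N\ge0$, let

$$\mathcal R=\inf_{\hat h}\ \sup\big\{\mathbb E\,\mathcal E_T(\hat h):\ \mathbb P_j'\in\mathcal N_j,\ \rho(\mathbb P'_j,\mathbb Q)\le\Delta_j\text{ for all }j\big\},$$

where the samples come from $\mathbb P_1',\dots,\mathbb P_N',\mathbb Q$ and the learner may know the neighborhoods. Define $\mathcal R^\circ$ in the same way, using only *well-specified* targets, meaning those with a Bayes classifier in $\mathcal H$.

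We have $\mathcal R^\circ\le\mathcal R$, and $\mathcal R$ is at most the minimax risk of [FL], where the sources are unrestricted.

## 4 Main Results

We begin with one source, and write $n_S=n_1$, $\Delta=\Delta_1$ and $d_S=d_{\{1\}}$.

**Theorem 1** *For every class $\mathcal H$, every reference source and all $n_S,n_T,\Delta$,*

$$\frac{\epsilon}{22}\le\mathcal R\le C\epsilon,\qquad\text{where}\quad \epsilon=\min\Big\{1,\ \sqrt{\frac{d_{\mathcal H}}{n_T}},\ \Delta+\sqrt{\frac{d_S}{n_T}}\Big\}.$$

*Moreover, if $\epsilon>0$, every learner has an admissible source and target on which $\mathcal E_T(\hat h)>\epsilon/60$ with probability at least $1/5$.*

**Remark 1** *(Comparison with [FL])* A reference source with fair-coin labels has $d_S=d_{\mathcal H}$. Then $\epsilon=\min\{1,\sqrt{d_{\mathcal H}/n_T}\}\ge\min\{1,\epsilon_0\}$. For $\Delta=0$ and $n_T\ge d_{\mathcal H}$, the gain is a factor $\sqrt{1+n_S/n_T}$. The probability rises from $(3-2\sqrt2)/8$ to $1/5$, and the conditions $d_{\mathcal H}\ge10$ and $\Delta<0.99$ disappear. This worst-case rate can also be read off Theorem 1 of Hanneke & Kpotufe (2019) with a large exponent. What is new here is the rate at every source.

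We now turn to several sources. Empty sums and maxima are zero.

**Theorem 2** *For every class, all reference sources, and all sample sizes and distances, set*

$$\epsilon_-=1\wedge\min_{J\subseteq[N]}\Big\{\max_{j\in J}\Delta_j+\sqrt{\frac{d_J}{n_T}}\Big\},\qquad \epsilon_+=1\wedge\min_{J\subseteq[N]}\Big\{\sum_{j\in J}\Delta_j+\sqrt{\frac{d_J}{n_T}}\Big\}.$$

*Then*

$$\frac{\epsilon_-}{22}\le\mathcal R^\circ\le C\epsilon_+ .$$

*The probability statement of Theorem 1 also holds, with $\epsilon_-$ in place of $\epsilon$.*

**Remark 2** *(Sharpness)* Since $\epsilon_+\le N\epsilon_-$, the rate is determined for every fixed $N$. When all $\Delta_j=0$, the constants are universal. In general a factor of up to $N$ remains between the distance terms, and Section 5.2 shows that the sum cannot be replaced by the maximum. Section 5.3 shows that the upper bound fails without well-specification. The lower bound holds for $\mathcal R$ as well, and with fair-coin sources it strengthens Theorem 2 of [FL] as in Remark 1.

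The upper bound comes from the following result. Let $L^*_{\mathbb Q}$ denote the Bayes risk.

**Theorem 3** *Let $V_1,\dots,V_k$ be any nonempty classes of classifiers, and let $D$ be the largest size of a set shattered by all of them. There is a learner, using only these classes and $n_T$ target samples, such that for every $\mathbb Q$,*

$$\mathbb E L_{\mathbb Q}(\hat h)-L^*_{\mathbb Q}\le4\sum_{j=1}^k\Big(\inf_{h\in V_j}L_{\mathbb Q}(h)-L^*_{\mathbb Q}\Big)+C\sqrt{\frac D{n_T}}.$$

The classes may have empty intersection. The learner is improper, and we make no claim about its running time.

**Remark 3** *(Unknown sources and distances)* Theorem 3 applies, conditionally on the source data, to any classes computed from those data. For sources labeled without noise by members of $\mathcal H$, one can take $V_j$ to be the hypotheses consistent with sample $j$. No reference sources are then needed. If the distances are unknown, train one classifier for each $J$ on half of the target sample and select on the other half. By Hoeffding's maximal inequality this adds at most $C\sqrt{N/n_T}$.

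## 5 Worked Examples

### 5.1 The Effect of Source Samples

Let $\mathcal H$ contain all labelings of $d$ points, and let $\mathbb P_1$ be uniform with label $+1$. Suppose $h=-1$ exactly on a set $B$.

If $n_S\ge1$ and $|B|<d/(20n_S)$, conditioning $\mathbb P_1$ on the complement of $B$ gives a member of $\mathcal N_1$ for which $h$ is optimal. Conversely, suppose $h$ is optimal for $\mathbb P'$. A sample from $\mathbb P'$ is then at least as likely to meet $B\times\{-1\}$ as to meet $B\times\{+1\}$. Under $\mathbb P_1$ these probabilities are $0$ and at least $1-e^{-n_S|B|/d}$. Hence $h\notin V_1$ when $|B|\ge d/n_S$.

For $1\le n_S\le d/40$ we get $d_S\asymp d/n_S$, and so

$$\mathcal R\asymp\min\big\{1,\ \sqrt{d/n_T},\ \Delta+\sqrt{d/(n_Sn_T)}\big\}.$$

For $n_S\ge d$ we get $d_S=0$.

### 5.2 Complementary Sources

Split the same domain into $N$ equal blocks. Let $\mathbb P_j$ be uniform on block $j$ with label $+1$, and take $n_j\ge d/N$ and $\Delta_j=\Delta$. By the preceding argument, $V_j$ consists of the hypotheses equal to $+1$ on block $j$. Thus $d_J=d(1-|J|/N)$, and any half of the sources leaves the target-only rate unchanged. All of them together give

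$$\mathcal R=\mathcal R^\circ\asymp\min\{1,\ \sqrt{d/n_T},\ N\Delta\}.$$

The upper bound is Theorem 2. For the lower bound, use the targets of Section 7.1 on the whole domain, with $a$ equal to one sixth of this minimum, and keep the sources $\mathbb P_j$. The hypothesis equal to $+1$ on block $j$ and to $\sigma$ elsewhere shows that $\rho(\mathbb P_j,\mathbb Q_\sigma)\le a/N\le\Delta$.

### 5.3 A Misspecified Target

Take two copies $B_1,B_2$ of $[k]$ and one more point $z$. Let $V_1$ be arbitrary on $B_1$ and equal to $+1$ elsewhere. Let $V_2$ be arbitrary on $B_2$, equal to $+1$ on $B_1$, and equal to $-1$ at $z$. For $\mathcal H=V_1\cup V_2$ and $n_1,n_2\ge1$, these are the plausible sets of the point masses at $(z,+1)$ and $(z,-1)$. Hence $d_{\{1,2\}}=0$.

Let the target be uniform on $B_1\cup B_2$, with $\mathbb E[y\mid x]=a\sigma_x$ and $a=\frac16\min\{1,\sqrt{k/n_T}\}$. Use the same random signs $\sigma$ on both copies. Both transfer distances vanish by symmetry, so we may take $\epsilon_+=0$. On average, the best member of $\mathcal H$ differs from $\sigma$ on a quarter of the points. By the testing bound of Section 7.1, every learner differs on a fraction at least $0.33$. Therefore $\mathcal R\ge0.08a$.

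## 6 Proof Outline

For the lower bounds, we place a weak target signal on a set that all nearby sources leave undetermined, and apply Assouad's method. The signal is so weak that the remaining distance constraints hold automatically.

Theorem 3 reduces to a finite prediction problem. A class $\mathcal C\subseteq\{-1,0,1\}^m$ *shatters* $B\subseteq[m]$ if its restrictions to $B$ include all of $\{-1,1\}^B$. For $\theta\in\{-1,0,1\}^m$, put

$$\delta(\theta)=\min_{F\in\mathcal C}\frac1m\big|\{i:\theta_i\ne0,\ F_i\ne\theta_i\}\big|.$$

**Proposition 1** *Suppose $\mathcal C\ne\emptyset$ shatters no set larger than $D$. There are functions $f_i:\{-1,1\}^{m-1}\to[-1,1]$ with the following property. For every $\theta$, if $y_1,\dots,y_m$ are independent signs with means $\theta_1,\dots,\theta_m$, then*

$$\frac1m\sum_{i=1}^m\mathbb E\,\frac{|\theta_i|-\theta_if_i(y_{-i})}2\le2\delta(\theta)+C\sqrt{\frac Dm}.\tag{6.1}$$

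To prove it, we fix a prior on $\theta$ and give the learner a hierarchy of hints. The hints minimize a shattering potential plus the information they carry about the data. The minimum value is $O(D)$ and is nondecreasing in time, so at some time the hints barely help to predict the next label.

Optimality also forces most mistakes of the hinted predictor into a small set identified by the data and the hints. Otherwise, revealing one more mistake would improve the objective. These small sets make chaining possible, although the concepts themselves need not be close to one another. A recursion then removes the points whose signs are already clear.

## 7 Appendix

### 7.1 Proof of Theorem 1

**Upper bound.** Empirical risk minimization over a class of VC dimension $d$ has expected risk within $C\sqrt{d/n_T}$ of the infimum over that class (Vershynin, 2018, Sections 8.3–8.4). Apply this to $\mathcal H$ or to $V_1$, noting that $\inf_{h\in V_1}\mathcal E_T(h)\le\Delta$.

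We prove the lower bound for general $N$, with $\epsilon=\epsilon_->0$.

**Target distributions.** Let $J=\{j:\Delta_j<\epsilon/2\}$ and $k=d_J$. The definition of $\epsilon_-$ gives $\sqrt{k/n_T}\ge\epsilon/2$, so $k\ge1$. Choose a set $B$ of size $k$ shattered by $\mathcal H$ and by every $V_j$ with $j\in J$. Put $a=\epsilon/6$, so that $a\le1/6$ and $n_Ta^2\le k/9$.

For $\sigma\in\{-1,1\}^B$, let $\mathbb Q_\sigma$ be uniform on $B$ with $\mathbb E[y\mid x]=a\sigma_x$. This target is well specified. Moreover $\mathcal E_T(h)=aZ(h)$, where $Z(h)$ is the fraction of $B$ on which $h\ne\sigma$.

**Source distributions.** For $j\notin J$, keep $\mathbb P_j$. Every hypothesis has excess risk at most $a\le\Delta_j$, so this source is admissible.

For $j\in J$, choose $\mathbb P'\in\mathcal N_j$ with a minimizer $h$ equal to $\sigma$ on $B$. Mix into $\mathbb P'$ a positive amount of the uniform distribution on $\{(x,\sigma_x):x\in B\}$, small enough that the mixture stays in $\mathcal N_j$. Since $h$ minimizes the risk under both components, so does every minimizer of the mixture. All these minimizers therefore equal $\sigma$ on $B$ and have zero target excess risk.

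**Testing bound.** First draw the source samples from the reference sources, which do not depend on $\sigma$. Flipping one coordinate of $\sigma$ changes the law of the data by Kullback–Leibler divergence

$$\frac{n_T}k\,a\log\frac{1+a}{1-a}\le\frac{2n_Ta^2}{k(1-a^2)}<0.23.$$

By Pinsker's inequality, the total variation distance is at most $0.34$. For uniform $\sigma$, each coordinate is thus misclassified with probability at least $0.33$. Some $\sigma$ therefore has $\mathbb EZ(\hat h)\ge0.33$, and hence $\Pr(Z(\hat h)>0.1)\ge0.23/0.9>1/4$.

Switching to the sources built for this $\sigma$ changes the law of the data by less than $1/20$ in total variation. Thus $\mathbb E\,\mathcal E_T(\hat h)\ge0.28a\ge\epsilon/22$ and $\Pr(\mathcal E_T(\hat h)>\epsilon/60)\ge1/5$. ∎

### 7.2 Proof of Theorem 2

The lower bounds were proved in Section 7.1. For the upper bound, take a set $J$ attaining the inner minimum in $\epsilon_+$. If $J=\emptyset$, minimize the target empirical risk over $\mathcal H$. Otherwise apply Theorem 3 to $(V_j)_{j\in J}$. Well-specification gives $\inf_{h\in V_j}L_{\mathbb Q}(h)-L^*_{\mathbb Q}\le\Delta_j$ for each $j$. ∎

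### 7.3 Proof of Theorem 3

Let $m=n_T+1$. Given inputs $x_1,\dots,x_m$ and a choice of $h_j\in V_j$ for every $j$, let $F_i$ be the common value of $h_1(x_i),\dots,h_k(x_i)$, or $0$ if they disagree. Let $\mathcal C$ be the class of all such vectors $F$. Indices shattered by $\mathcal C$ correspond to distinct inputs shattered by every $V_j$, so Proposition 1 applies.

To classify $x$, insert it at position $i$ among the training inputs and evaluate the corresponding $f_i$ on the training labels. Let $f(x)$ be the average of these values over $i$, and output $\hat h=\operatorname{sgn}f$.

Write $\eta(x)=\mathbb E[y\mid x]$, so that $L_{\mathbb Q}(h)-L^*_{\mathbb Q}=\mathbb E|\eta|\mathbf 1\{h\ne\operatorname{sgn}\eta\}$. We can generate $m$ independent target examples as follows. Draw $x_i$, set $\theta_i=\operatorname{sgn}\eta(x_i)$ with probability $|\eta(x_i)|$ and $\theta_i=0$ otherwise, and draw $y_i$ with mean $\theta_i$. A union bound gives

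$$\mathbb E\,\delta(\theta)\le\sum_j\big(L_{\mathbb Q}(h_j)-L^*_{\mathbb Q}\big)\quad\text{for all }h_j\in V_j.$$

Given the inputs, $\theta_i$ is independent of $y_{-i}$. By exchangeability, the expectation of the left side of (6.1) is therefore $\frac12\mathbb E(|\eta|-\eta f)$. Finally, $|\eta|\mathbf 1\{\hat h\ne\operatorname{sgn}\eta\}\le|\eta|-\eta f$ pointwise, which proves the theorem. ∎

### 7.4 Proof of Proposition 1

If $D=0$, each coordinate takes at most one nonzero value in $\mathcal C$, and predicting that value costs at most $\delta(\theta)$. We may thus assume $D\ge1$. Since the loss is at most $1$, we may also assume $\varepsilon:=\sqrt{D/m}\le1/10$.

**Reduction to a prior.** The left side of (6.1) is affine in $(f_i)$, and $\theta$ ranges over a finite set. By the minimax theorem, it suffices to prove (6.1) on average over an arbitrary prior on $\theta$, with $(f_i)$ depending on the prior. Let $F=F(\theta)$ attain $\delta(\theta)$, and put $\bar\delta=\mathbb E\,\delta(\theta)$.

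Let $X_1,\dots,X_m$ be an independent uniform permutation of $[m]$. Define

$$S_t=(X_i,y_{X_i})_{i\le t},\qquad u_t(x)=\mathbb E[\theta_x\mid S_t],$$

$$\ell_t=\mathbf 1\{\theta_{X_m}=-\operatorname{sgn}u_t(X_m)\},\qquad b=\mathbf 1\{\theta_{X_m}\ne0,\ F_{X_m}\ne\theta_{X_m}\}.$$

Then $\mathbb Eb=\bar\delta$. We will construct a sign $\hat y$, determined by $X_m$ and $S_{\lfloor m/2\rfloor}$, such that

$$\Pr(\theta_{X_m}=-\hat y)\le2\bar\delta+C\varepsilon.\tag{7.1}$$

Averaging $\hat y$ over the permutations that end in $i$ then gives $f_i$. The construction uses three lemmas.

**Lemma 1** *For each integer $s\ge1$ and nonempty $\mathcal F\subseteq\mathcal C$, one can choose a number $\Lambda_s(\mathcal F)\in[0,12Ds]$, a set $\mathrm{Ex}_s\subseteq[m]$ of size at most $me^{-s}$, and signs $g_s(x)$, $x\in[m]$, with the following properties. The number $\Lambda_s(\mathcal F)$ is nondecreasing in $\mathcal F$. For $x\notin\mathrm{Ex}_s$, the class $\{F\in\mathcal F:F_x=-g_s(x)\}$ is empty or has $\Lambda_s$ at most $\Lambda_s(\mathcal F)-1$.*

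*Proof.* Let $k=2De^s$. Let $\Psi(\mathcal F)$ be the sum of the weights $(k/m)^{|B|}$ over the sets $B$ shattered by $\mathcal F$, including the empty set. Put $\Psi(\emptyset)=0$. For nonempty $\mathcal F$,

$$1\le\Psi(\mathcal F)\le\sum_{i\le D}k^i/i!\le(ek/D)^D,$$

so $\Lambda_s=4\log\Psi$ is monotone and has the stated range.

Write $\mathcal F_x^\pm=\{F\in\mathcal F:F_x=\pm1\}$. Let $T_x$ be the total weight of the sets $B\not\ni x$ for which $\mathcal F$ shatters $B\cup\{x\}$. Any set shattered by both $\mathcal F_x^+$ and $\mathcal F_x^-$ is of this kind. Hence

$$\Psi(\mathcal F_x^+)+\Psi(\mathcal F_x^-)\le\Psi(\mathcal F)+T_x.$$

Shattered sets have at most $D$ elements, so $\frac km\sum_xT_x\le D\Psi(\mathcal F)$. The set $\mathrm{Ex}_s=\{x:T_x>\Psi(\mathcal F)/2\}$ therefore has size at most $me^{-s}$. Outside it, some sign $-g_s(x)$ has $\Psi(\mathcal F_x^{-g_s(x)})\le\frac34\Psi(\mathcal F)$, and $4\log\frac43>1$. ∎

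**Lemma 2** *Let $\mathcal G\subseteq\mathcal G'$ be finite $\sigma$-fields. Suppose an event $O$ satisfies $\Pr(O\mid\mathcal G')\le q$, where $q$ is $\mathcal G$-measurable. Then for every $c\ge0$,*

$$I(\mathbf 1_O;\mathcal G'\mid\mathcal G)\le c\Pr(O)+e^{-c}\,\mathbb Eq.$$

*Proof.* Put $p=\Pr(O\mid\mathcal G)$ and $p'=\Pr(O\mid\mathcal G')$. The information equals

$$\mathbb E\Big[p'\log\frac{p'}p+(1-p')\log\frac{1-p'}{1-p}\Big]\le\mathbb E\Big[p\log\frac qp-(1-p)\log(1-p)\Big].$$

Now use $p\log(q/p)\le cp+e^{-c}q-p$ and $-(1-p)\log(1-p)\le p$. ∎

**Lemma 3** *Let $t_0\ge0$, $\tau\ge1$ and $1\le r\le H$ be integers with $t_0+\tau\le m/2$. Let $W\subseteq[m]$ be determined by $S_{t_0}$. Put $\gamma=21D/\tau$ and $\nu=\mathbb E|\theta_{X_m}|\mathbf 1_W(X_m)$. There is a deterministic integer $t\in[t_0,t_0+\tau)$ such that every $W'\subseteq W$ determined by $S_t$ satisfies*

$$\mathbb E(\ell_t-b)\mathbf 1_{W'}(X_m)\le8r^{5/2}\sqrt\gamma+4e^{-r}\nu+Ce^{-r/3}\sqrt\gamma+4H^4\gamma+2(H+1)e^{-H}.\tag{7.2}$$

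*If $|u_t|\ge\kappa>0$ on $W'$, the first term can be replaced by $16r^5\gamma/\kappa$.*

*Proof.* **Step 1: choosing the hints.** A *hint* is a tuple $A=(A_1,\dots,A_H)$ of finitely valued random variables in which each $A_s$ is a function of $A_{s+1}$. Its joint law with $(\theta,S_m)$ is arbitrary. Let $\mathcal F(A_s)$ be the support of $F$ given $A_s$, and let $\mathrm{Ex}_s$ and $g_s$ refer to this class. Write $S^0=S_{t_0}$, and for $t\ge t_0$ define

$$\Phi_t(A)=\sum_{s=1}^H\left\{\frac{\mathbb E\,\Lambda_s(\mathcal F(A_s))}{s^3}+\frac{I(A_s;S_t\mid S^0)+I(A_s;S_t\mid S^0,\theta)}{8s^5}\right\}.$$

The infimum $\Phi_t^*$ over all hints is nonnegative and nondecreasing in $t$. The constant hint shows that $\Phi_t^*\le12D\sum_ss^{-2}\le20D$. By pigeonhole, there are $t\in[t_0,t_0+\tau)$ and a hint $A$ with $\Phi_{t+1}(A)\le\Phi_t^*+\gamma$. Fix them.

Write $S=S_t$, let $Y=(X_{t+1},y_{X_{t+1}})$ be the next observation, and put $I_s=I(A_s;Y\mid S)+I(A_s;Y\mid S,\theta)$. The chain rule gives $\Phi_{t+1}(A)=\Phi_t(A)+\sum_sI_s/(8s^5)$. Therefore

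$$\Phi_t(A)\le\Phi_t^*+\gamma,\qquad I_s\le8s^5\gamma.\tag{7.3}$$

**Step 2: the hints barely move the posterior mean.** Let $\mu_S$ be the uniform distribution on the indices not seen in $S$, so that $\mu_S(x)\le2/m$. Draw $\xi\sim\mu_S$, independently of $(\theta,A)$ given $S$. Then $(\theta,S,\xi)$ has the law of $(\theta,S,X_m)$, so we may use $\xi$ in place of $X_m$ in (7.2).

Put $U_s(x)=\mathbb E[\theta_x\mid A_s,S]$. Let $p^1$ be the law of $Y$ given $(A_s,S)$, and define

$$p^0(x,y)=\mu_S(x)\frac{1+yu_t(x)}2,\qquad p^2(x,y)=\mu_S(x)\frac{1+yU_s(x)}2.$$

Since $p^0$ is the law of $Y$ given $S$, we have $\mathbb E\,\mathrm{KL}(p^1\|p^0)=I(A_s;Y\mid S)$. The law of $Y$ given $(S,\theta)$ is $\mu_S(x)(1+y\theta_x)/2$. Averaging over $\theta$ given $(A_s,S)$, joint convexity yields $\mathbb E\,\mathrm{KL}(p^1\|p^2)\le I(A_s;Y\mid S,\theta)$.

Use $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$ and the triangle inequality to get $\mathbb E\|\sqrt{p^0}-\sqrt{p^2}\|_2^2\le2I_s$. The means of two laws $p,q$ on $\{-1,1\}$ differ by at most $2\|\sqrt p-\sqrt q\|_2$. Abbreviating $U_s=U_s(\xi)$ and $u=u_t(\xi)$, we conclude that

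$$\mathbb E(U_s-u)^2\le8I_s\le64s^5\gamma.\tag{7.4}$$

**Step 3: most mistakes are flagged.** For fixed $x\in[m]$, define the mistake event

$$M_{s,x}=\{x\in W\setminus\mathrm{Ex}_s,\ x\text{ is not seen in }S^0,\ \theta_x=F_x=-g_s(x)\}.$$

It is determined by $(A_s,S^0,\theta)$, and $\frac1m\sum_x\Pr(M_{s,x})\le\nu$.

Let the *flag* $E_{v,x}$ be the event that $x\in\mathrm{Ex}_v$ or that

$$\Pr(M_{s,x}\mid A_v,S)>e^v\Pr(M_{s,x}\mid A_v,S^0)\quad\text{for some }s\le v.$$

It is determined by $(A_v,S)$. By the conditional Markov inequality, each $s$ contributes probability at most $e^{-v}$. Hence

$$\Pr(E_{v,\xi})\le\frac2m\sum_x\Pr(E_{v,x})\le2(v+1)e^{-v}.\tag{7.5}$$

Let $O_{s,x}=M_{s,x}\setminus\bigcup_{v\ge s}E_{v,x}$. We claim that

$$\Pr(O_{s,x})\le e^{-s}\Pr(M_{s,x})+2s^3\gamma.\tag{7.6}$$

Abbreviate the two events to $O$ and $M$. Form a new hint $A'$ by appending $\mathbf 1_O$ to $A_v$ for every $v\ge s$. No support $\mathcal F(A_v)$ grows. On $O$, Lemma 1 shows that $\Lambda_s$ drops by at least $1$. The potential terms of $\Phi_t$ thus fall by at least $s^{-3}\Pr(O)$.

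At level $v\ge s$, the two information terms grow by $I(\mathbf 1_O;S\mid A_v,S^0)$ and $I(\mathbf 1_O;S\mid A_v,S^0,\theta)$. We bound each by Lemma 2.

- For the first, take $q=e^v\Pr(M\mid A_v,S^0)$ and $c=2v$. This choice is valid because $O\subseteq M\setminus E_{v,x}$.
- For the second, take $q=\mathbf 1_M$ and $c=v$.

The total increase is at most

$$\sum_{v\ge s}\frac{3v\Pr(O)+2e^{-v}\Pr(M)}{8v^5}\le\frac{\Pr(O)+e^{-s}\Pr(M)}{2s^3},$$

where we used $\sum_{v\ge s}v^{-4}\le\frac43s^{-3}$ and $\sum_{v\ge s}e^{-v}\le2e^{-s}$. By (7.3), $\Phi_t(A')\ge\Phi_t(A)-\gamma$. Rearranging proves (7.6).

**Step 4: chaining.** Set $G_r=g_r(\xi)$. For $r\le s<H$, let $G_{s+1}=g_{s+1}(\xi)$ on $E_{s,\xi}$ and $G_{s+1}=G_s$ otherwise. Put $G=G_H$. Each $G_s$ is determined by $(A_s,S,\xi)$.

Outside $E_{H,\xi}$, we have $G=g_s(\xi)$ for the least $s\ge r$ such that none of $E_{s,\xi},\dots,E_{H,\xi}$ occurs. So the event $\{\xi\in W,\ \theta_\xi=-G,\ b=0\}$ lies in $E_{H,\xi}\cup\bigcup_{s\ge r}O_{s,\xi}$. Write $\omega=\mathbf 1_{W'}(\xi)$. By (7.5), (7.6) and $\mu_S\le2/m$,

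$$\mathbb E\,\omega\big(\mathbf 1\{\theta_\xi=-G\}-b\big)\le2(H+1)e^{-H}+4e^{-r}\nu+4H^4\gamma.\tag{7.7}$$

It remains to compare $G$ with $\hat g=\operatorname{sgn}u$. We have

$$\ell_t-\mathbf 1\{\theta_\xi=-G\}=\tfrac12(G-\hat g)U_r+\tfrac12(G-\hat g)(\theta_\xi-U_r).$$

The first term is $0$ or $-\hat gU_r$, so it is at most $(|U_r-u|-|u|)_+$. By (7.4), its expectation against $\omega$ is at most $8r^{5/2}\sqrt\gamma$. If $|u_t|\ge\kappa$ on $W'$, the inequality $(z-\kappa)_+\le z^2/(4\kappa)$ gives $16r^5\gamma/\kappa$ instead.

For the second term, note that $u,U_r,\dots,U_H$ are conditional expectations of $\theta_\xi$ on increasing $\sigma$-fields. Also $\mathbb E\,\omega(G_r-\hat g)(\theta_\xi-U_r)=0$. The expectation of the second term against $\omega$ therefore equals

$$\frac12\sum_{s=r}^{H-1}\mathbb E\,\omega(G_{s+1}-G_s)(U_{s+1}-U_r)\le\sum_{s=r}^{H-1}\sqrt{\Pr(E_{s,\xi})\,\mathbb E(U_{s+1}-u)^2}\le Ce^{-r/3}\sqrt\gamma.$$

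The first inequality uses Cauchy–Schwarz and the orthogonality of martingale increments. The second uses (7.4) and (7.5). Adding (7.7) proves the lemma. ∎

**Constructing the predictor.** Put $K=\lceil\log(1/\varepsilon)\rceil$ and $H=2K+3$. For $i=K,K-1,\dots,0$, let

$$\tau_i=\lfloor me^{-i/2}/6\rfloor,\qquad r_i=2i+3,\qquad \kappa_i=e^i\varepsilon.$$

We have $\sum_i\tau_i\le m/2$. Since $m\ge\varepsilon^{-2}$ and $e^i\le e/\varepsilon$, we also have $me^{-i/2}\ge19$. Thus $\tau_i\ge1$ and $\gamma_i=21D/\tau_i\le Ce^{i/2}\varepsilon^2$.

Start with $W_K=[m]$ and $t_{K+1}=0$. At stage $i$, apply Lemma 3 with $(t_0,\tau,r,W)=(t_{i+1},\tau_i,r_i,W_i)$, and call the resulting time $t_i$. For $i\ge1$, put

$$W_i'=\{x\in W_i:|u_{t_i}(x)|\ge\kappa_i\},\qquad W_{i-1}=W_i\setminus W_i'.$$

Put $W_0'=W_0$. The sets $W_i'$ partition $[m]$. Predict $\hat y=\operatorname{sgn}u_{t_i}(X_m)$ when $X_m\in W_i'$.

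**Bounding the loss.** Let $\nu_i=\mathbb E|\theta_{X_m}|\mathbf 1_{W_i}(X_m)$. At stage $i$, the terms of (7.2) obey

$$4e^{-r_i}\le\tfrac15e^{-2i},\qquad r_i^{5/2}\sqrt{\gamma_i}\le Ce^i\varepsilon,\qquad \frac{r_i^5\gamma_i}{\kappa_i}+e^{-r_i/3}\sqrt{\gamma_i}\le Ce^{-i/3}\varepsilon,$$

$$H^4\gamma_i+(H+1)e^{-H}\le CH^4\varepsilon^{3/2}\le C\varepsilon^{4/3}\le Ce^{-i/3}\varepsilon.$$

Apply the second form of Lemma 3 to $W_i'$ when $i\ge1$, and the first form when $i=0$. In both cases,

$$\mathbb E(\ell_{t_i}-b)\mathbf 1_{W_i'}(X_m)\le\tfrac15e^{-2i}\nu_i+Ce^{-i/3}\varepsilon.\tag{7.8}$$

To bound $\nu_{i-1}$ for $i\ge1$, use the identity $|\theta_{X_m}|=\theta_{X_m}\operatorname{sgn}u_{t_i}(X_m)+2\ell_{t_i}$. Its first term has conditional mean $|u_{t_i}(X_m)|<\kappa_i$ on $W_{i-1}$. Applying (7.2) to $W_{i-1}$ bounds its second term, and we obtain

$$\nu_{i-1}\le C_1e^i\varepsilon+2\bar\delta+\tfrac25e^{-2i}\nu_i$$

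for a universal $C_1\ge1$. Since $\nu_K\le1\le e^K\varepsilon$, downward induction gives $\nu_i\le2C_1e^{i+1}\varepsilon+3\bar\delta$ for all $i$. Summing (7.8) now yields

$$\Pr(\theta_{X_m}=-\hat y)\le\Big(1+\frac35\sum_{i\ge0}e^{-2i}\Big)\bar\delta+C\varepsilon\le2\bar\delta+C\varepsilon.$$

This is (7.1), and Proposition 1 follows. ∎
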